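\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sfm}{\mathsf{M}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Optimal Size of ReLU Networks for Approximating Histogram Distributions, at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How small can a ReLU network be if it must turn one uniform random variable into a given $n$-tiled histogram distribution on $[0,1]^d$, up to Wasserstein error $\epsilon$? We answer this question up to a factor depending only on $d\geq2$. For $\epsilon\leq 1/n$, the number of neurons needed in the worst case is of order $\bigl(n^d\log\frac{2}{n\epsilon}\bigr)^{1/3}+\log\frac1\epsilon$, and for $\epsilon\geq1/n$ it is of order $\epsilon^{-d/3}$. For $d=2$, this replaces the upper bound $O(n^{3/2}+n\log\frac{2}{n\epsilon})$ of Mukherjee, Tchamkerten and Yousefi, and the upper bound $O(1/\epsilon)$ of Yang, Li and Wang. We also find the order of the minimum size at every prescribed depth, with constants that do not depend on the depth. The lower bounds hold for arbitrary real weights.
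\end{abstract}

\section{Introduction}\label{sec:intro}

A generative network receives a random seed with a simple distribution, and outputs a random vector whose distribution should be close to a target. A basic measure of the cost of this task is the size of the network, that is, its total number of neurons.

Bailey and Telgarsky \cite{BT} studied this cost for uniform targets, and showed that sawtooth functions turn a scalar seed into an almost uniform point of a cube. Perekrestenko, M\"uller and B\"olcskei \cite{PMB} extended the idea to $n$-tiled histogram distributions on the square, and higher dimensions were treated in \cite{PEB}. For the square, Mukherjee, Tchamkerten and Yousefi \cite{MTY} reduced the size needed for error $\epsilon$ to
\begin{equation}\label{eq:old}
O\Bigl(n^{3/2}+n\max\Bigl\{1,\log\frac1{n\epsilon}\Bigr\}\Bigr),
\end{equation}
using the spline networks of \cite{DDFHP}. They also gave a lower bound for each depth. That bound does not grow with $n$, and the optimal size was left open.

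Later work considered arbitrary targets on $[0,1]^d$. Yang, Li and Wang \cite{YLW} obtained error $O((W^2L)^{-1/d})$ with width $W$ and depth $L$, so that $O(\epsilon^{-d/2})$ neurons suffice. This improves \eqref{eq:old} when $\epsilon$ is much larger than $n^{-3/2}$. Huang, Pang, Wang and Lin \cite{HPWL} showed that a single repeated layer of fixed width needs $\Theta(\epsilon^{-d})$ iterations.

In this work, we determine the order of the minimum size for all $n$ and $\epsilon$, both when the depth is free and when it is prescribed. For instance, if $d=2$ and $\epsilon=1/n$, the minimum size is $\Theta(n^{2/3})$, whereas \cite{MTY} gives $O(n^{3/2})$ and \cite{YLW} gives $O(n)$. If $d=2$ and $\epsilon=2^{-n}$, it is $\Theta(n)$, whereas \eqref{eq:old} gives $O(n^2)$. Our networks have layers of very unequal widths. Two wide layers select a block of tiles and output a number describing the masses in that block. Narrow layers then read this number and select a tile, while a single sawtooth network, shared by all tiles, places the sample inside the tile.

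Several ingredients are borrowed. Reading digits from a weight is the bit extraction method of \cite{BMM,BHLM}. Its combination with a coarse spline that looks up the number to be read is known from function approximation and memorization \cite{Yar,SYZ,VYS}. The exponent $1/3$ reflects the bound of \cite{BHLM} on the VC dimension by the number of weights times the number of neurons. A serpentine walk with digitally encoded masses is used to generate distributions in \cite{HPWL}. That paper also derives its lower bound from a packing, random tests and a count of sign patterns, and our converse follows the same outline. What we add is a block code and a decoder that lose only a constant factor at every accuracy and depth, a lower bound on the number of affine pieces with the correct dependence on $n$, and a count of sign patterns that is sharp enough at every depth.

Section~\ref{sec:prelims} gives the definitions and the main results, and compares them with earlier bounds. Section~\ref{sec:ach} builds the networks, and Section~\ref{sec:conv} proves the matching lower bounds. Section~\ref{sec:conc} lists what remains open.

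\section{Preliminaries}\label{sec:prelims}

We fix $d\geq2$. All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend on $d$ only. Logarithms are to base $2$, and $\|\cdot\|$ is the Euclidean norm. The model is that of \cite{MTY}.

\begin{definition}
A ReLU network of depth $L$ is a map
$$
\phi=\sfm_L\circ\relu\circ\sfm_{L-1}\circ\cdots\circ\relu\circ\sfm_1,
$$
where each $\sfm_i:\real^{m_{i-1}}\to\real^{m_i}$ is affine, $m_i\geq1$, and $\relu(t)=\max\{t,0\}$ acts on each coordinate. Its size is $m_1+\dots+m_L$. The first $L-1$ layers are called hidden. By default, $m_0=1$ and $m_L=d$.
\end{definition}

\begin{definition}
The tiles of order $n$ are the cubes $(\bk+[0,1]^d)/n$ with $\bk\in\{0,\dots,n-1\}^d$. An $n$-tiled histogram is a probability distribution on $[0,1]^d$ whose density is constant in the interior of each tile. We write $\cE_n$ for the set of those in which every tile has positive mass.
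\end{definition}

\begin{definition}
The Wasserstein distance $\sW(P,P')$ is the minimum of $\mathbb E\|Y-Y'\|$ over all couplings of $Y\sim P$ and $Y'\sim P'$.
\end{definition}

Every $1$-Lipschitz function $f$ satisfies $|\int f\,dP-\int f\,dP'|\leq\sW(P,P')$. Let $U$ be the uniform distribution on $[0,1]$, and let $\phi\#U$ be the distribution of $\phi(X)$ for $X\sim U$. We say that $\phi$ \emph{$\epsilon$-approximates} $P$ if $\sW(P,\phi\#U)\leq\epsilon$.

\begin{definition}
$N^*(n,\epsilon)$ is the least $N$ such that every $P\in\cE_n$ is $\epsilon$-approximated by a network of size at most $N$. The quantity $N^*(n,\epsilon,L)$ is defined in the same way, using networks of depth exactly $L$.
\end{definition}

The results are expressed through the quantities
\begin{equation}\label{eq:TH}
\nu=\min\Bigl\{n,\frac1\epsilon\Bigr\},\qquad T=\frac{\nu}{\epsilon^{d-1}},\qquad H=\nu^d\log\frac{2}{\nu\epsilon}.
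\end{equation}
Here $\nu$ is the resolution that is visible at accuracy $\epsilon$. The proofs show that, up to constants, $T$ is the number of affine pieces a generator needs, and $H$ is the number of bits it must store.

\begin{theorem}\label{th:main}
For all $n\geq1$ and $0<\epsilon\leq\frac12$,
$$
N^*(n,\epsilon)=\Theta\Bigl(H^{1/3}+\log\frac1\epsilon\Bigr).
$$
\end{theorem}

\begin{theorem}\label{th:depth}
For all $n\geq1$, $0<\epsilon\leq\frac12$ and $\ell\geq1$,
$$
N^*(n,\epsilon,\ell+1)=\Theta\left(\ell\,T^{1/\ell}+\sqrt{\frac{H}{\ell\log(2+H/\ell^3)}}\right).
$$
\end{theorem}

Table~\ref{tab:comp} compares Theorem~\ref{th:main} with the earlier upper bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Regime & Bound of \cite{MTY} & Bound of \cite{YLW} & Theorem~\ref{th:main}\\
\hline\hline
$n$ fixed, $\epsilon\to0$ & $O(\log\frac1\epsilon)$ & $O(1/\epsilon)$ & $\Theta(\log\frac1\epsilon)$\\
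$n\geq1/\epsilon$ & $O(n^{3/2})$ & $O(1/\epsilon)$ & $\Theta(\epsilon^{-2/3})$\\
$\epsilon=1/n$ & $O(n^{3/2})$ & $O(n)$ & $\Theta(n^{2/3})$\\
$\epsilon=n^{-\theta}$, $\theta>1$ fixed & $O(n^{3/2})$ & $O(n^{\theta})$ & $\Theta(n^{2/3}\log^{1/3}n)$\\
$\epsilon=2^{-n}$ & $O(n^2)$ & $O(2^n)$ & $\Theta(n)$
\end{tabular}
\caption{Number of neurons for $d=2$. In the fourth row the constants also depend on $\theta$.}
\label{tab:comp}
\end{table}

\begin{remark}
Let $d=2$ and $\epsilon=1/n$. By Theorem~\ref{th:depth}, the minimum size has order $n^2$ at depth $2$, order $n$ at depth $3$, and order $n/\sqrt{\log n}$ at each fixed depth $L\geq4$. The optimal order $n^{2/3}$ is reached exactly when the depth has order $n^{2/3}$.
\end{remark}

\begin{remark}
The set $\bigcup_n\cE_n$ is dense, for $\sW$, among all distributions on $[0,1]^d$. Hence the worst-case size for arbitrary targets on the cube is $\Theta(\epsilon^{-d/3})$.
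\end{remark}

The second term in Theorem~\ref{th:depth} equals $\ell\,\psi(H/\ell^3)$, where $\psi(t)=\sqrt{t/\log(2+t)}$. The function $\psi$ is strictly increasing on $(0,\infty)$, and for all $C,w\geq1$ it satisfies
\begin{equation}\label{eq:psi}
\psi(Ct)\leq\sqrt C\,\psi(t),\qquad \frac{w}{\sqrt3}\leq\psi\bigl(w^2\log(1+w)\bigr)\leq w.
\end{equation}
The second property follows from $1+w\leq2+w^2\log(1+w)\leq(1+w)^3$.

\section{The Achievability Part: Proof of the Upper Bounds}\label{sec:ach}

Both upper bounds come from the following statement, in which $w$ plays the role of the average width.

\begin{proposition}\label{prop:ach}
Let $r,s,\ell,w$ be positive integers, and put $R=2^s$ and $\kappa=\ell\log(1+w)$. Suppose that
\begin{equation}\label{eq:hyp}
w^\ell\geq r^dR^{d-1}\qquad\text{and}\qquad(\ell w)^2\kappa\geq r^ds.
\end{equation}
Then every $P\in\cE_r$ is $\frac{\sqrt d+3}{rR}$-approximated by a network with $\ell$ hidden layers and size $O(\ell w)$.
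\end{proposition}

The proof has two steps. We first define a piecewise affine map $\Phi$, possibly discontinuous, such that $\Phi\#U$ is close to $P$. We then approximate $\Phi$ in the mean by networks of the stated size. Throughout, a \emph{spline} is a continuous piecewise affine function on $[0,1]$.

\subsection{Constructing a piecewise affine map $\Phi$}

Let $\Lambda(t)=\dist(t,2\ZZ)$ be the triangular wave, and define the curve
$$
G(t)=\bigl(\Lambda(t),\Lambda(Rt),\dots,\Lambda(R^{d-1}t)\bigr).
$$
The next lemma is the space-filling idea of \cite{BT}.

\begin{lemma}[Fill Lemma]\label{lem:fill}
If $j\in\ZZ$ and $Y$ is uniform on $(j,j+1)$, then the distribution of $G(Y)$ is within Wasserstein distance $\sqrt d/R$ of the uniform distribution on $[0,1]^d$.
\end{lemma}

\begin{IEEEproof}
Prescribe an interval $(c/R,(c+1)/R)$, with $c\in\{0,\dots,R-1\}$, for each of the first $i$ coordinates of $G(t)$. We claim that the points $t\in(j,j+1)$ meeting these conditions form an interval $(aR^{-i},(a+1)R^{-i})$ with $a\in\ZZ$. This holds for $i=0$. On such an interval, $\Lambda(R^it)$ is an affine bijection onto $(0,1)$, so a condition on the next coordinate selects one of its $R$ equal parts. The claim follows by induction. Taking $i=d$ shows that $G(Y)$ gives mass $R^{-d}$ to each tile of order $R$. Coupling the two distributions inside each tile proves the lemma.
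\end{IEEEproof}

We distinguish two cases. In the \emph{coded case}, defined by $\ell\geq3$ and $\kappa\geq18ds$, we put
$$
b=\Bigl\lfloor\frac{\kappa}{18ds}\Bigr\rfloor,\qquad Q=b(R-1).
$$
Otherwise we are in the \emph{plain case}, and we put $b=Q=1$.

List the $r^d$ tiles in serpentine order, so that consecutive index vectors differ by a signed coordinate vector. Cut the list into $B=\lceil r^d/b\rceil$ \emph{blocks} of at most $b$ consecutive tiles. Divide $[0,1]$ into $B$ intervals, one for each block, with lengths equal to the masses of the blocks under $P$. Let $u$ map each interval affinely onto $[0,1]$, increasing and decreasing in turn. Then $u$ is a spline with $B$ pieces. Put $y(x)=Qu(x)$.

Consider a block with index vectors $\bk_1,\dots,\bk_{b'}$. Let $F_i$ be the conditional mass of its first $i$ tiles, given the block, and let $q_i=\lfloor QF_i\rfloor$. Thus $q_0=0$ and $q_{b'}=Q$. For $x$ in the interval of this block, set
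$$
\omega(x)=\bk_i\quad\text{if }q_{i-1}<y(x)<q_i.
$$
This defines $\omega$ outside a finite set. Finally, let
\begin{equation}\label{eq:Phi}
\Phi(x)=\frac{\omega(x)+G(y(x))}{r}.
\end{equation}

\begin{lemma}\label{lem:map}
We have $\sW(P,\Phi\#U)\leq(\sqrt d+2)/(rR)$.
\end{lemma}

\begin{IEEEproof}
Given the block and $\lfloor y\rfloor$, the vector $\omega$ is constant and $y$ is uniform on an interval between consecutive integers. By Lemma~\ref{lem:fill}, replacing $G(y)$ in \eqref{eq:Phi} by an independent uniform point of $[0,1]^d$ moves the distribution by at most $\sqrt d/(rR)$.

The result is an $r$-tiled histogram. It has the same block masses as $P$, and its conditional cumulative masses are $q_i/Q$ in place of $F_i$. Inside a block, couple it with $P$ by drawing $V\sim U$, choosing the tiles numbered
$$
1+|\{1\leq i<b':V>F_i\}|\qquad\text{and}\qquad1+|\{1\leq i<b':V>q_i/Q\}|,
$$
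and using the same relative position in both tiles. The expected difference between the two numbers is $\sum_{i<b'}(F_i-q_i/Q)\leq(b-1)/Q\leq2/R$. Consecutive tiles differ by a translation of length $1/r$, so this coupling costs at most $2/(rR)$.
\end{IEEEproof}

The next lemma contains all uses of the hypothesis \eqref{eq:hyp}.

\begin{lemma}\label{lem:budget}
We have $B=O(\ell^2w^2)$ and $(BQR^{d-1})^{1/\ell}=O(w)$.
\end{lemma}

\begin{IEEEproof}
In the plain case $B=r^d$ and $Q=1$, so the second claim follows from the first inequality of \eqref{eq:hyp}. If $\ell\leq2$, that inequality also gives $B\leq w^2$. If $\kappa<18ds$, the second inequality gives $B\leq18d\ell^2w^2$.

In the coded case $b\geq\kappa/(36ds)$, and hence $B\leq1+36d\,r^ds/\kappa\leq1+36d\ell^2w^2$. Since $\log t\leq2\sqrt t$, we also have
$$
Bb\leq r^d+b\leq2(\ell w)^2\kappa\leq4\ell^3(1+w)^{5/2},\qquad R^d\leq2^{\kappa/18}=(1+w)^{\ell/18}.
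$$
As $\ell\geq3$, it follows that $BQR^{d-1}\leq BbR^d\leq4\ell^3(1+w)^\ell$. The factor $(4\ell^3)^{1/\ell}$ is bounded, which proves the second claim.
\end{IEEEproof}

\subsection{Constructing the network}

We use three elementary operations. Two networks are composed by merging the last affine map of one with the first affine map of the other, which adds their numbers of hidden layers and of hidden neurons. Networks of equal depth can be run side by side. A real number can be carried through a hidden layer by two neurons, since $t=\relu(t)-\relu(-t)$.

\begin{lemma}[Spline Lemma]\label{lem:spline}
A spline with at most $K$ pieces is computed on $[0,1]$ by a network with one hidden layer of $K$ neurons. It is also computed by a network with two hidden layers and size $O(\sqrt K)$.
\end{lemma}

\begin{IEEEproof}
For the first statement, use one neuron $\relu(x-\xi)$ for the left endpoint $\xi$ of each piece. The second follows from \cite[Theorem~3.1]{DDFHP}, by which a spline with at most $6q^2$ breakpoints is computed by two hidden layers of width $6q+2$, for every integer $q\geq1$.
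\end{IEEEproof}

We begin with the term $G(y)$ of \eqref{eq:Phi}. To obtain the exponent $1/\ell$, we let the two layers that compute $u$ take part in the folding as well.

\begin{lemma}[Fold Lemma]\label{lem:fold}
For every integer $K\geq1$, the function $\Lambda(Ku)$ is computed on $[0,1]$ by a network with $\ell$ hidden layers and size $O(\sqrt B+\ell(BK)^{1/\ell})$.
\end{lemma}

\begin{IEEEproof}
For every real $\lambda>0$, the spline $\Lambda(\lambda u)$ has at most $B\lceil\lambda\rceil$ pieces. With Lemma~\ref{lem:spline}, this settles the case $\ell=1$.

For $\ell\geq2$, let $v=\lceil(BK)^{1/\ell}\rceil$ and $\lambda=K/v^{\ell-2}$. Then $B\lceil\lambda\rceil\leq B+v^2$, so two hidden layers with $O(\sqrt B+v)$ neurons compute $\Lambda(\lambda u)$. The function $\Lambda$ is even and $2$-periodic, and $\Lambda(t)\equiv\pm t\pmod 2$. Therefore $\Lambda(v\Lambda(t))=\Lambda(vt)$ for all real $t$. Applying the spline $t\mapsto\Lambda(vt)$ a further $\ell-2$ times thus yields $\Lambda(Ku)$. Each application takes one hidden layer of $v$ neurons.
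\end{IEEEproof}

We turn to the term $\omega$. A \emph{letter} is a pair $(a,\be)$, where $a\in\{0,1\}$ and $\be\in\real^d$ is either zero or a signed coordinate vector. There are $A=4d+2$ letters.

\begin{lemma}[Word Lemma]\label{lem:word}
In the coded case, every block has a word $(a_j,\be_j)_{1\leq j\leq2bs}$ with the following property. The integers
$$
t_j=\sum_{i=1}^ja_i2^{(i-1)\bmod s}
$$
lie in $[0,Q]$, and at every point of the block's interval where $y\notin\ZZ$,
\begin{equation}\label{eq:walk}
\omega=\bk_1+\sum_j\be_j\mathbf 1\{y>t_j\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $i=1,\dots,b'$, write $q_i-q_{i-1}$ as a sum of $\lfloor(q_i-q_{i-1})/(R-1)\rfloor+1$ integers from $\{0,\dots,R-1\}$. There are at most $Q/(R-1)+b=2b$ summands in total. Write each summand with $s$ binary digits, least significant first, and concatenate these digits to form the sequence $(a_j)$. If $j$ is the last position that belongs to tile $i$, then $t_j=q_i$. At this position put $\be_j=\bk_{i+1}-\bk_i$, provided that $i<b'$. Put $\be_j=0$ everywhere else, and pad the word with letters $(0,0)$. The right side of \eqref{eq:walk} is then $\bk_1+\sum_{i<b'}(\bk_{i+1}-\bk_i)\mathbf 1\{y>q_i\}$, which equals $\omega$.
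\end{IEEEproof}

\begin{lemma}[Decode Lemma]\label{lem:decode}
There are networks $\omega^\delta$, $0<\delta<\frac12$, with $\ell$ hidden layers and size $O(\ell w)$, such that $\int_0^1\|\omega^\delta-\omega\|\,dx\to0$ as $\delta\to0$.
\end{lemma}

\begin{IEEEproof}
The set $X_\delta=\{x\in[0,1]:\dist(y(x),\ZZ)\geq\delta\}$ has measure $1-2\delta$. It suffices to make $\omega^\delta$ equal to $\omega$ on $X_\delta$, and bounded on $[0,1]$ uniformly in $\delta$.

Consider a function that is constant on the interval of each block. Keep its values where $\delta\leq y\leq Q-\delta$, interpolate linearly between neighbouring blocks, and extend by constants near $0$ and $1$. We call the result its \emph{interpolant}. It is a spline with at most $2B$ pieces, it agrees with the function on $X_\delta$, and it is bounded uniformly in $\delta$.

In the plain case $\omega$ is constant on each interval, and we let $\omega^\delta$ be its coordinatewise interpolant. If $\ell=1$, this takes $O(B)$ neurons. If $\ell\geq2$, it takes $O(\sqrt B+\ell)$ neurons, including those that carry the value to the last layer. In both situations the size is $O(\ell w)$ by Lemma~\ref{lem:budget}.

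In the coded case, put
$$
h=\ell-2,\qquad \mu=\Bigl\lceil\frac{\log(1+w)}{\log(2A)}\Bigr\rceil,\qquad S=A^\mu.
$$
Then $\mu S\leq(2A)^\mu\leq2A(1+w)$. Since $h\geq\ell/3$ and $\log(2A)\leq3d$, we also have $h\mu\geq\kappa/(9d)\geq2bs$. Pad the word of each block to length $h\mu$ with letters $(0,0)$, and cut it into $h$ chunks of $\mu$ letters. Through a fixed bijection, regard the chunks as integers $\alpha_1,\dots,\alpha_h\in\{0,\dots,S-1\}$.

The network reads one chunk in each hidden layer. For $x\in X_\delta$, its state before reading chunk $i$ consists of $\alpha_i$ and
$$
z_i=\sum_{j=i+1}^h\alpha_jS^{h-j},\qquad y_i=y-t_{(i-1)\mu},\qquad\omega_i=\bk_1+\sum_{j\leq(i-1)\mu}\be_j\mathbf 1\{y>t_j\},
$$
where $t_0=0$ and the word is that of the block containing $x$. The function $y_1=y$ is a spline with $B$ pieces, while $\alpha_1$, $z_1$ and $\omega_1$ are constant on the interval of each block. Using their interpolants, two hidden layers with $O(\sqrt B)=O(\ell w)$ neurons compute the first state on $X_\delta$.

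We next describe the update. Since $-Q<y_i<Q$, the single number
$$
v_i=y_i+2Q\alpha_i
$$
determines both $\alpha_i$ and $y_i$. For fixed $i$, the chunk $\alpha_i$ determines $\be_j$ and $t_j-t_{(i-1)\mu}$ for all $(i-1)\mu<j\leq i\mu$. Hence the increments
\begin{align*}
y_{i+1}-y_i&=-(t_{i\mu}-t_{(i-1)\mu}),\\
\omega_{i+1}-\omega_i&=\sum_{(i-1)\mu<j\leq i\mu}\be_j\mathbf 1\{y_i>t_j-t_{(i-1)\mu}\}
\end{align*}
are step functions of $v_i$ that do not depend on the block. They have at most $\mu$ jumps in each of the $S$ intervals $((2\alpha-1)Q,(2\alpha+1)Q)$, $0\leq\alpha<S$. Extended by zero to $\real$, they therefore have $O(\mu S)=O(w)$ jumps, all at integers. For $i<h$ we further have
$$
\alpha_{i+1}=\sum_{c=1}^{S-1}\mathbf 1\bigl\{z_i+\tfrac12>cS^{h-i-1}\bigr\},\qquad z_{i+1}=z_i-\alpha_{i+1}S^{h-i-1}.
$$
Thus the new state is an affine function of the old state and of $O(w)$ indicators $\mathbf 1\{v>c\}$, where $c\in\ZZ$ and $v\in\{v_i,z_i+\frac12\}$. Replace each indicator by the ramp
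$$
\frac{\relu(v-c)-\relu(v-c-\delta)}{\delta}.
$$
On $X_\delta$, both $v_i$ and $z_i+\frac12$ are at distance at least $\delta$ from $\ZZ$, so the ramps equal the indicators. One hidden layer with $O(w)$ neurons therefore performs the update exactly on $X_\delta$.

After $h$ updates we output $\omega_{h+1}$, which equals $\omega$ on $X_\delta$ by \eqref{eq:walk}. The network has $h+2=\ell$ hidden layers and size $O(\ell w)$. At an arbitrary $x\in[0,1]$, its output is the interpolant of $\omega_1$ plus a linear combination of ramps. The ramps take values in $[0,1]$, and their coefficients do not depend on $\delta$. The output is thus bounded uniformly in $\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:ach}]
Each coordinate of $G(y)$ has the form $\Lambda(Ku)$ with $K\leq QR^{d-1}$. By Lemmas~\ref{lem:budget} and~\ref{lem:fold}, $G(y)$ is computed with $\ell$ hidden layers and size $O(\ell w)$. Run this network beside $\omega^\delta$, and output $\phi=(\omega^\delta+G(y))/r$. For small $\delta$,
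$$
\sW(\phi\#U,\Phi\#U)\leq\int_0^1\|\phi-\Phi\|\,dx\leq\frac1{rR}.
$$
Lemma~\ref{lem:map} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorems~\ref{th:main} and~\ref{th:depth}]
Let $P\in\cE_n$, $C_0=2\sqrt d+3$ and $r=\min\{n,\lceil C_0/\epsilon\rceil\}$. Let $s$ be the least positive integer with $r2^s\geq C_0/\epsilon$. If $r<n$, replace $P$ by the member of $\cE_r$ that gives the same mass to each tile of order $r$. This costs at most $\sqrt d/r\leq\sqrt d\,\epsilon/C_0$. Together with the error in Proposition~\ref{prop:ach}, the total is at most $\epsilon$.

We have $\nu\leq r=O(\nu)$ and $2^s=O(1/(\nu\epsilon))$. Hence $r^d2^{(d-1)s}\leq CT$ and $r^ds\leq CH$ for a constant $C\geq1$. Choose
$$
w=\bigl\lceil CT^{1/\ell}+\sqrt{3C}\,\psi(H/\ell^3)\bigr\rceil.
$$
Then $w^\ell\geq CT$. By \eqref{eq:psi}, $\psi(w^2\log(1+w))\geq\psi(CH/\ell^3)$, and so $\ell^3w^2\log(1+w)\geq CH$. Thus \eqref{eq:hyp} holds, and the size $O(\ell w)$ is the bound claimed in Theorem~\ref{th:depth}.

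For Theorem~\ref{th:main}, take $\ell=\lceil H^{1/3}+\log T\rceil$. Then $T^{1/\ell}\leq2$ and $\psi(H/\ell^3)\leq1$, so the size is $O(\ell)$. Since $T\leq\epsilon^{-d}$, this is $O(H^{1/3}+\log\frac1\epsilon)$.
\end{IEEEproof}

\section{The Converse Part: Proof of the Lower Bounds}\label{sec:conv}

We show that the two conditions in \eqref{eq:hyp} are necessary, up to constants.

\begin{theorem}\label{th:conv}
Let $n\geq1$, $0<\epsilon\leq\frac12$ and $N,\kappa\geq1$. Call a network admissible if its size is at most $N$ and its hidden widths satisfy $\sum_{i=1}^{L-1}\log(1+m_i)\leq\kappa$. If every $P\in\cE_n$ is $\epsilon$-approximated by an admissible network, then
$$
2^\kappa=\Omega(T)\qquad\text{and}\qquad N^2\kappa=\Omega(H).
$$
\end{theorem}

\begin{IEEEproof}[Proof of the lower bounds in Theorems~\ref{th:main} and~\ref{th:depth}]
Since $\log(1+m)\leq m$ for integers $m\geq1$, every network of size at most $N$ is admissible with $\kappa=N$. For $N=N^*(n,\epsilon)$, Theorem~\ref{th:conv} gives $2^N=\Omega(T)=\Omega(1/\epsilon)$ and $N^3=\Omega(H)$. This proves Theorem~\ref{th:main}.

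Now let $N=N^*(n,\epsilon,\ell+1)$ and $w=N/\ell\geq1$. By concavity of the logarithm, we may take $\kappa=\ell\log(1+w)$. The first conclusion of Theorem~\ref{th:conv} gives $2w\geq1+w=\Omega(T^{1/\ell})$. The second gives $H/\ell^3=O(w^2\log(1+w))$, and so $\psi(H/\ell^3)=O(w)$ by \eqref{eq:psi}. Multiplying by $\ell$ proves Theorem~\ref{th:depth}.
\end{IEEEproof}

It remains to prove Theorem~\ref{th:conv}. We start with two lemmas about histograms. In both, $r\geq1$ is an integer, $\eta>0$, and
$$
r\eta\leq c_0:=(100(d+1))^{-2}.
$$
The first lemma refines the volume argument of \cite{BT,MTY}. It uses a target that forces most of the mass onto short segments.

\begin{lemma}[Segment Lemma]\label{lem:segment}
There is an $r$-tiled histogram $P$ such that every piecewise affine $\phi:[0,1]\to\real^d$ with $\sW(P,\phi\#U)\leq\eta$ has $\Omega(r\eta^{1-d})$ pieces.
\end{lemma}

\begin{IEEEproof}
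Let $Z$ be the union of the tiles whose indices are all even, and let $P$ be uniform on $Z$. Its density is at most $2^d$. If $\phi$ has $\zeta$ pieces, then $\phi\#U$ is a mixture of uniform distributions on $\zeta$ segments, some of which may be points. Call a segment \emph{long} if its length is at least $\Delta=(\sqrt d+1)/r$.

The open $\frac1{2r}$-neighbourhoods of the tiles of $Z$ are disjoint, and two points in the same neighbourhood are less than $\Delta$ apart. By connectedness, every long segment contains a point at distance at least $\frac1{2r}$ from $Z$. It therefore contains a subsegment of length $\frac1{4r}$ at distance at least $\frac1{4r}$ from $Z$. Cut a long segment into parts with lengths in $[\Delta,2\Delta]$, and apply this to each part. The mean of $\dist(\cdot,Z)$ over the segment is then at least
$$
\frac{1}{16r^2\cdot2\Delta}=\frac1{32(\sqrt d+1)r}\geq4\eta.
$$
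The mean of $\dist(\cdot,Z)$ under $\phi\#U$ is at most $\eta$. Hence the long segments have total weight at most $\frac14$.

Let $\Gamma$ be the union of the other segments, and couple $Y\sim P$ and $Y'\sim\phi\#U$ optimally. Then $Y'\in\Gamma$ with probability at least $\frac34$, and $\|Y-Y'\|\leq2\eta$ with probability at least $\frac12$. So $P$ gives mass at least $\frac14$ to the closed $2\eta$-neighbourhood of $\Gamma$. Enclosing the neighbourhood of each segment in a box, we obtain
$$
\tfrac14\leq2^d\zeta(\Delta+4\eta)(4\eta)^{d-1}.
$$
Since $\Delta+4\eta=O(1/r)$, the lemma follows.
\end{IEEEproof}

\begin{lemma}[Packing Lemma]\label{lem:pack}
If $r\geq2$, there is a finite set $\mathcal P$ of $r$-tiled histograms, at pairwise distances greater than $5\eta$, with $\log|\mathcal P|\geq\frac{r^d}{6}\log\frac1{r\eta}$.
\end{lemma}

\begin{IEEEproof}
Choose $J=\lfloor r^d/2\rfloor\geq r^d/3$ disjoint pairs of tiles. For $a\in[-1,1]^J$, let $P_a$ have density $1+a_j$ on the first tile of pair $j$, density $1-a_j$ on the second, and density $1$ on a leftover tile. Given $a$ and $a'$, define $f$ on the first tile of pair $j$ as $\mathrm{sign}(a_j-a_j')$ times the distance to the boundary of that tile. Let $f=0$ elsewhere. Then $f$ is $1$-Lipschitz. The distance to the boundary of a tile has integral $r^{-d-1}/(2(d+1))$ over the tile, and so
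$$
\sW(P_a,P_{a'})\geq\frac{\|a-a'\|_1}{2(d+1)r^{d+1}}.
$$
Put $\rho=30(d+1)r\eta$, and take a maximal subset of $[-1,1]^J$ with pairwise $\ell_1$-distances greater than $\rho J$. The corresponding histograms are more than $5\eta$ apart. By maximality, the closed $\ell_1$-balls of radius $\rho J$ around its points cover $[-1,1]^J$. Each ball has volume $(2\rho J)^J/J!\leq(2e\rho)^J$, so there are at least $(e\rho)^{-J}$ points. Finally, $e\rho\leq\sqrt{r\eta}$ because $r\eta\leq c_0$.
\end{IEEEproof}

Next we count the different behaviours of networks with given widths. We use two classical facts about real polynomials of degree at most $k\geq1$ in $D$ variables.
\begin{itemize}
\item \emph{Warren \cite[Theorem~2]{Warren}.} For $K\geq D$ such polynomials, the set on which none of them vanishes has at most $2(2k)^D\sum_{j=0}^D2^j\binom Kj\leq(8ekK/D)^D$ connected components.
\item \emph{Milnor \cite[Theorem~2]{Milnor}.} The common zero set of any number of such polynomials has at most $k(2k-1)^{D-1}\leq(2k)^D$ connected components.
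\end{itemize}

For the next two lemmas, fix widths $m_1,\dots,m_L$ with sum $N$. Layer $i$ has $D_i=m_i(m_{i-1}+1)$ parameters. As $m_0=1$, we have $\sum_i(m_{i-1}+1)\leq2N$. The parameter vector $\theta$ thus has dimension $D=\sum_iD_i\leq2N^2$. Call a polynomial in $\theta$ \emph{layerwise affine} if it has degree at most one in the parameters of each layer. Its total degree may be $L$, but the following count has no factor $L^D$. Other estimates that use the degrees in separate groups of variables can be found in \cite{BR}.

\begin{lemma}[Sign Lemma]\label{lem:sign}
A list of $K$ layerwise affine polynomials takes at most $(8e(1+K/D))^De^{N^2}$ sign vectors in $\{-1,1\}^K$.
\end{lemma}

\begin{IEEEproof}
Choose one witness $\theta$ for each sign vector. After rescaling the variables, all witnesses lie in $(-1,1)^D$. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. The zeros of $\mathsf T_m'$ cut $(-1,1)$ into $m$ open intervals, and $\mathsf T_m$ maps each of them bijectively onto $(-1,1)$.

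For every parameter $\theta_j$ of layer $i$, substitute $\theta_j=\mathsf T_{m_i}(\xi_j)$, and append $\mathsf T_{m_i}'(\xi_j)$ to the list. We obtain $K+D$ polynomials in $\xi$, each of degree at most $\sum_im_i=N$. Every witness has $\prod_im_i^{D_i}$ preimages in $(-1,1)^D$, and none of the new polynomials vanishes at them. Two preimages of the same witness are separated by a hyperplane on which an appended polynomial vanishes. Preimages of different witnesses have different sign vectors. All the preimages therefore lie in distinct components of the set on which no polynomial vanishes. By Warren's bound, the number of witnesses is at most
$$
\bigl(8e(1+K/D)\bigr)^D\prod_i(N/m_i)^{D_i}.
$$
Since $m\ln(N/m)\leq N/e$, the natural logarithm of the last product is at most $\sum_i(m_{i-1}+1)N/e\leq N^2$.
\end{IEEEproof}

A \emph{query} is a pair $(x,t)\in\real^2$. The \emph{value} of a hidden neuron at this query is its input before the ReLU, when the network is evaluated at $x$. The value of output neuron $j$ is $\phi(x)_j-t$. The \emph{pattern} of $\theta$ on a set of queries records, for each query and each neuron, the sign $+1$ if the value is positive and $-1$ otherwise. Let $\Pi(M)$ be the largest number of patterns on a set of at most $M$ queries.

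The usual counting arguments \cite{GJ,BHLM} bound $\log\Pi(M)$ by $O(N^2(N+\log M))$ and by $O(N^2L\log(MN))$. The first of these is enough for Theorem~\ref{th:main}. For Theorem~\ref{th:depth}, we need a bound that pays for $\log M$ only once, and charges each layer only for its own width. We combine the layer-by-layer count of \cite{BMM,BHLM} with the classical device of identifying a cell by one of its minimal faces (compare \cite{Warren}).

\begin{lemma}[Pattern Lemma]\label{lem:pattern}
For all $M\geq1$,
$$
\log\Pi(M)=O\Bigl(N^2\Bigl(\log M+\sum_{i=1}^L\log(1+m_i)\Bigr)\Bigr).
$$
\end{lemma}

\begin{IEEEproof}
Fix the queries, and let $\iota$ range over the pairs of a query and a neuron. Every pattern is attained with all values nonzero. To see this, lower the biases of layers $L,L-1,\dots,1$ in this order, each time by so little that no nonzero value changes sign or vanishes.

For a pattern $\sigma$, let $p^\sigma_\iota(\theta)$ be the value obtained when each ReLU is replaced by the identity or by zero, as $\sigma$ prescribes. This is a layerwise affine polynomial. It depends on $\sigma$ only through the signs of earlier layers at the same query. By induction on the layers, $\theta$ has pattern $\sigma$ with all values nonzero if and only if $\sigma_\iota p^\sigma_\iota(\theta)>0$ for all $\iota$.

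Suppose first that there are at most $D$ queries. Once the signs of the layers before layer $i$ are fixed, the signs of layer $i$ are those of at most $Dm_i$ fixed polynomials. Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:PiD}
\Pi(D)\leq\prod_{i=1}^L\Bigl[\bigl(8e(1+m_i)\bigr)^De^{N^2}\Bigr].
\end{equation}

We now reduce the general case to this one. Choose numbers $\gamma_\iota>0$ so small that, for every pattern $\sigma$, the closed set
$$
C_\sigma=\{\theta:\sigma_\iota p^\sigma_\iota(\theta)\geq\gamma_\iota\text{ for all }\iota\}
$$
is nonempty. These sets are disjoint, since all points of $C_\sigma$ have pattern $\sigma$. The image of a polynomial map $\real^D\to\real^{D+1}$ has measure zero. We may therefore also require that, for every $\sigma$, no $D+1$ of the equations $\sigma_\iota p^\sigma_\iota=\gamma_\iota$ have a common solution.

For each $\sigma$, choose a point of $C_\sigma$ at which as many of these equations as possible hold. Let $I$ be the set of their indices, so that $|I|\leq D$, and put
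$$
V=\{\theta:\sigma_\iota p^\sigma_\iota(\theta)=\gamma_\iota\text{ for all }\iota\in I\}.
$$
By maximality, the inequalities with $\iota\notin I$ are strict at every point of $V\cap C_\sigma$. Hence $V\cap C_\sigma$ is nonempty, open and closed in $V$. It thus contains a connected component of $V$, and this component determines $\sigma$.

There are at most $(MN+1)^D$ choices of $I$. Given $I$, the set $V$ depends only on the restriction of $\sigma$ to the at most $D$ queries occurring in $I$. This leaves at most $\Pi(D)$ choices of $V$. By Milnor's bound, each $V$ has at most $(2N)^D$ components. Therefore
$$
\Pi(M)\leq(MN+1)^D(2N)^D\,\Pi(D).
$$
The lemma follows from \eqref{eq:PiD}, $D\leq2N^2$ and $1+N\leq\prod_i(1+m_i)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Put $\eta=3\epsilon$. If $\eta>c_0$, then $T$ and $H$ are $O(1)$, and there is nothing to prove. Otherwise let $r=\min\{n,\lfloor c_0/\eta\rfloor\}$. Then $r\eta\leq c_0$, $r\leq\nu$ and $r=\Omega(\nu)$.

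We first show that every $r$-tiled histogram, including those with empty tiles, is $\eta$-approximated by an admissible network. Shrink it towards the origin by the factor $\lambda=r\lfloor n/r\rfloor/n\in[\frac12,1]$. The result is an $n$-tiled histogram, so it lies within $\epsilon/2$ of a member of $\cE_n$. Some admissible network approximates it within $3\epsilon/2$. Dividing the output of this network by $\lambda$ proves the claim.

On an interval where the earlier layers are affine, hidden layer $i$ creates at most $m_i$ new breakpoints. An admissible network thus has at most $\prod_{i=1}^{L-1}(1+m_i)\leq2^\kappa$ pieces. Lemma~\ref{lem:segment} gives
$$
2^\kappa=\Omega(r\eta^{1-d})=\Omega(T).
$$
In particular, $\log\frac1\epsilon=O(\kappa)$. If $r=1$, then $H=O(\log\frac1\epsilon)=O(\kappa)$, and we are done.

Assume that $r\geq2$. Take $\mathcal P$ from Lemma~\ref{lem:pack}, and for each $P\in\mathcal P$ fix an admissible network $\phi_P$ that $\eta$-approximates $P$. Let $g=\lceil\sqrt d/\eta\rceil$, and define $\chi:\real^d\to[0,1]^d$ by
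$$
\chi(v)_i=\frac1g\Bigl(\frac12+|\{1\leq j<g:v_i>j/g\}|\Bigr).
$$
The point $\chi(v)$ is within $\eta/2$ of the nearest point to $v$ in the cube. Projection onto the cube is $1$-Lipschitz and leaves $P$ unchanged. Hence $P'=(\chi\circ\phi_P)\#U$ satisfies $\sW(P,P')\leq3\eta/2$.

Draw $M_0=g^{d+2}$ independent seeds $x_1,\dots,x_{M_0}$ from $U$. Let $\widehat P$ be the empirical distribution of the points $\chi(\phi_P(x_i))$. Since $P'$ has at most $g^d$ atoms, the Cauchy--Schwarz inequality bounds the expected total variation distance between $P'$ and $\widehat P$ by $\frac12\sqrt{g^d/M_0}=\frac1{2g}$. The cube has diameter $\sqrt d$, so $\mathbb E\,\sW(P',\widehat P)\leq\eta/2$. By Markov's inequality, $\sW(P,\widehat P)\leq5\eta/2$ with probability at least $\frac12$.

Averaging over $\mathcal P$, we find one choice of seeds for which this holds for at least half of the members of $\mathcal P$. These members are more than $5\eta$ apart, so their distributions $\widehat P$ are distinct. On the other hand, $\widehat P$ is determined by the widths of $\phi_P$ and its pattern on the queries $(x_i,j/g)$, where $1\leq i\leq M_0$ and $1\leq j<g$. There are $M\leq g^{d+3}$ such queries, so $\log M=O(\log\frac1\epsilon)=O(\kappa)$. There are fewer than $2^N$ sequences of widths with sum at most $N$. Lemmas~\ref{lem:pack} and~\ref{lem:pattern} now give
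$$
\frac{r^d}{6}\log\frac1{r\eta}\leq\log|\mathcal P|\leq1+N+O(N^2\kappa)=O(N^2\kappa).
$$
Finally, $\frac1{r\eta}\geq\max\{6,\frac1{3\nu\epsilon}\}\geq\sqrt{2/(\nu\epsilon)}$, so the left side is $\Omega(H)$.
\end{IEEEproof}

\section{Concluding remarks}\label{sec:conc}

We have found the order of the number of neurons needed to generate histogram distributions from a scalar uniform seed, for all resolutions, accuracies and depths. The answer is set by two requirements: the network must have enough affine pieces, and it must be able to distinguish enough targets. A single construction meets both within a constant factor.

Two questions remain. We have not tried to optimize the constants or their dependence on $d$. Also, the model of \cite{MTY} places no restriction on the weights, and our construction uses this freedom to store a whole word in one number. Long weights cannot be avoided at size $O(H^{1/3})$, because $O(H^{2/3})$ parameters must then distinguish $2^{\Omega(H)}$ targets. It would be interesting to extend Theorem~\ref{th:depth} to weights of a prescribed precision.

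\end{document}
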